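# Admissible exchange schedules for the simultaneous iterative algorithm for general split equality variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simultaneous viscosity algorithm of Chang, Wang, Tang and Wang calls every resolvent, and exchanges information between its two variables, at every step. We determine at which steps this must be done. Suppose that all resolvents are called at the steps in a set $S$, that their weights are arbitrary at the other steps, and that exchanges occur exactly at the steps in a set $T$. For arbitrary infinite $S,T$ and viscosity parameters with $\beta_n\to0$ and $\sum\beta_n=\infty$, we give a necessary and sufficient condition for strong convergence on all consistent problems in Hilbert spaces, with step sizes in the usual range. In finite dimensions $S$ and $T$ obey separate conditions. In infinite dimensions they interact, and more communication can destroy convergence. We construct a problem with half-space constraints on which the algorithm converges with rare exchanges, fails when further exchanges are added, and converges again when every step is an exchange.

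**Keywords:** general split equality variational inclusion problem; general split equality optimization problem; viscosity method; exchange schedule; strong convergence

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C$ and $Q$, Moudafi's *split equality feasibility problem* [1] asks for $x\in C$ and $y\in Q$ with $Ax=By$. The case $B=I$ is the *split feasibility problem* of Censor and Elfving [2].

Countably many constraints were treated by Eslamian and Latif [3] and Chen *et al.* [4]. Chang, Wang, Tang and Wang [5] then introduced the *general split equality variational inclusion problem*

$$\text{(GSEVIP)}\qquad 0\in\bigcap_{i\ge1}U_i(x),\qquad 0\in\bigcap_{i\ge1}K_i(y),\qquad Ax=By, \tag{1.1}$$

where $U_i$ and $K_i$ are maximal monotone. Write $w=(x,y)$, $Gw=Ax-By$ and $J_i=(J^{U_i}_{\mu_i},J^{K_i}_{\mu_i})$, where $J^U_\mu=(I+\mu U)^{-1}$ and $\mu_i>0$. Their algorithm is

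$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i\ge1}\gamma_{n,i}J_i(w_n-\lambda_{n,i}G^*Gw_n), \tag{1.2}$$

with $f=(f_1,f_2)$ a contraction.

In their convergence theorem, every step performs two costly operations. It calls the whole family of resolvents, and it *exchanges* the vectors $Ax_n$ and $By_n$. If $\lambda_{n,i}=0$ for all $i$, no exchange is needed and the two variables evolve independently. This suggests the following question.

**Question 1.1** Suppose that (1.2) is required to call the whole family only for $n\in S$, and exchanges exactly for $n\in T$. For which pairs $(S,T)$ does strong convergence survive? If it survives for $T$, does it survive for every larger set?

Anchored methods that process a family of operators in parts were studied by Bauschke [6], Hirstoaga [7] and Censor and Nisenbaum [8]. Local steps between communications appear in federated fixed point methods [9]. The closest sharp result known to us is due to Sulaver [10], who finds how fast the resolvent, Landweber and relaxation parameters of a split viscosity iteration may vanish. There all corrections act at every step, and each parameter is compared separately with the viscosity parameter. We know of no earlier answer to Question 1.1.

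In Section 3 we answer the first part for arbitrary infinite $S$ and $T$, by a condition on pairs of scalar sequences. Section 4 evaluates this condition. For example, suppose that $\beta_n\asymp1/n$, that the gaps of $S$ and $T$ near $n$ have orders $n^p$ and $n^q$, and that $S$ has a point between consecutive exchanges. Suppose also that the exchanges lie at distance of order $n^r$ from $S$, where $0\le p,q,r<1$. Then convergence always holds in finite dimensions, while in Hilbert spaces it is guaranteed exactly when

$$2p<1\quad\text{and}\quad q+r<1 .$$

Thus the position of the exchanges matters, as well as their number. The second part of the question has a negative answer (Theorem 4.3).

Three ideas are borrowed. Subtracting two squared distances to obtain a linear functional is Opial's device [11]. Slow rotation through new coordinate directions comes from Hundal's example [12]. Our condition is modelled on the compactness criteria for weighted Sobolev embeddings [13], but it involves two functions, one of them under a monotonicity constraint.

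## 2 Preliminaries

Put $H=H_1\times H_2$, $L=\|G\|^2$ and $Z=\bigcap_i\operatorname{Fix}J_i$. The solution set of (1.1) is $\Omega=Z\cap\ker G$. We use the following standard facts [14]. The maps $J_i$ and $I-J_i$ are firmly nonexpansive. If $v_n\rightharpoonup v$ and $v_n-J_iv_n\to0$, then $J_iv=v$. The sets $Z$ and $\Omega$ are closed and convex.

Fix infinite sets $S,T\subset\mathbb N=\{0,1,\dots\}$ and a sequence $\beta_n\in(0,1)$ with $\beta_n\to0$ and $\sum\beta_n=\infty$. Write $\beta(W)=\sum_{n\in W}\beta_n$. A *window* is a finite interval $W$ of integers with $\beta(W)\le1$. A sequence of windows is *late* if $\min W_j\to\infty$. By the Cauchy–Schwarz inequality, for late windows,

$$\sup_j\sum_{n\in W_j}a_{j,n}^2<\infty\quad\Longrightarrow\quad\sum_{n\in W_j}\beta_n|a_{j,n}|\to0. \tag{2.1}$$

**Definition 2.1** A *profile* on a window $W$ is a pair of functions $\xi,\eta:W\to[0,\infty)$ such that

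$$\eta_{n+1}\ge\eta_n\qquad\text{whenever } n,n+1\in W\text{ and } n\notin T .$$

Its *mass* is $\sum_{n\in W}\beta_n(\xi_n+\eta_n)$, and its *energy* is

$$E=\sum_{n,n+1\in W}\big[(\xi_{n+1}-\xi_n)^2+(\eta_{n+1}-\eta_n)^2\big]+\sum_{n\in W\cap S}\xi_n^2+\sum_{n\in W\cap T}(\eta_n-\xi_n)_+^2 .$$

The pair $(S,T)$ satisfies *condition* (E) if the masses tend to zero for every sequence of profiles on late windows with uniformly bounded values and energies.

Roughly, $\xi$ measures the violation of the inclusions, and $\eta$ measures displacement towards a point of $Z\setminus\Omega$. Adding a point to $T$ adds a term to $E$, but it also gives $\eta$ a new place to decrease.

**Lemma 2.2** *Put $\rho_m(w)=\sum_{i\le m}\|w-J_iw\|$. Let $\mathcal B\subset H$ be bounded, let $\varphi$ be continuous and affine, and let $\varepsilon>0$.*

(a) *If $\varphi\le0$ on $Z$, then $\varphi\le\varepsilon+m\rho_m$ on $\mathcal B$ for some $m$.*

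(b) *If $\varphi\le0$ on $\Omega$, then $\varphi\le\varepsilon+m(\rho_m+\|G\cdot\|)$ on $\mathcal B$ for some $m$.*

*Proof* If (b) fails, choose $v_m\in\mathcal B$ violating the $m$th inequality. Since $\varphi$ is bounded on $\mathcal B$, we have $\rho_m(v_m)+\|Gv_m\|\to0$. A weak cluster point $v$ then lies in $\Omega$ and satisfies $\varphi(v)\ge\varepsilon$, a contradiction. Part (a) is the case $G=0$. □

## 3 General split equality variational inclusion problem and strong convergence theorems

The standing assumptions are as follows.

(1) $\Omega\ne\emptyset$, the map $f$ is a $\kappa$-contraction with $\kappa<1$, and $w^*$ is the unique point with $w^*=P_\Omega f(w^*)$.

(2) $\alpha_n,\gamma_{n,i}\ge0$ and $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$.

(3) $0\le\lambda_{n,i}\le\bar\lambda$ for some $\bar\lambda$ with $\bar\lambda L<2$.

(4) $\liminf_{n\in S}\gamma_{n,i}>0$ for each $i$.

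(5) $\lambda_{n,i}=0$ for $n\notin T$, and $\liminf_{n\in T}\sum_i\gamma_{n,i}\lambda_{n,i}>0$.

**Definition 3.1** The pair $(S,T)$ is *admissible* if $w_n\to w^*$ for all spaces, operators, starting points and parameters satisfying (1)–(5).

This is a worst-case notion. In particular, no individual weight is restricted outside $S$.

Below, $C$ denotes constants independent of $n$ and of the window. Put $v_{n,i}=w_n-\lambda_{n,i}G^*Gw_n$ and

$$D_n=\sum_i\gamma_{n,i}\Big(\|v_{n,i}-J_iv_{n,i}\|^2+(2-\bar\lambda L)\lambda_{n,i}\|Gw_n\|^2\Big).$$

**Lemma 3.2** *The sequence $\{w_n\}$ is bounded, and*

$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-D_n+C\beta_n\qquad(z\in\Omega), \tag{3.1}$$

$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2+C\beta_n\qquad(z\in Z,\ n\notin T), \tag{3.2}$$

*with $C$ uniform for $z$ in bounded sets. For each $m$ and every window $W$ with $\min W$ sufficiently large,*

$$\sum_{n\in W}\big(D_n+\|w_{n+1}-w_n\|^2\big)+\sum_{n\in W\cap S}\rho_m(w_n)^2+\sum_{n\in W\cap T}\|Gw_n\|^2\le C_m. \tag{3.3}$$

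*More precisely, $\rho_m(w_n)^2\le C_mD_n$ for large $n\in S$, and $\|Gw_n\|^2\le CD_n$ for large $n\in T$.*

*Proof* Let $z\in\Omega$. Firm nonexpansiveness and $Gz=0$ give

$$\|J_iv_{n,i}-z\|^2\le\|w_n-z\|^2-\|v_{n,i}-J_iv_{n,i}\|^2-(2-\bar\lambda L)\lambda_{n,i}\|Gw_n\|^2 .$$

Hence

$$\|w_{n+1}-z\|\le(1-(1-\kappa)\beta_n)\|w_n-z\|+\beta_n\|f(z)-z\|,$$

so $\{w_n\}$ is bounded. Convexity of the squared norm gives (3.1). It also gives (3.2), because $v_{n,i}=w_n$ for $n\notin T$.

Both $\|J_iv_{n,i}-w_n\|^2$ and $\|J_iw_n-w_n\|^2$ are at most

$$2\|v_{n,i}-J_iv_{n,i}\|^2+4\lambda_{n,i}\|Gw_n\|^2 ,$$

the latter because $I-J_i$ is nonexpansive. Thus $\|w_{n+1}-w_n\|^2\le C(D_n+\beta_n)$, and the two pointwise bounds follow from (4) and (5). Summing (3.1) over $W$ gives $\sum_WD_n\le C$, and (3.3) follows. □

**Lemma 3.3** *Suppose that, for all late windows with $\inf_j\beta(W_j)>0$, every weak cluster point of the averages*

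$$\bar w_j=\frac1{\beta(W_j)}\sum_{n\in W_j}\beta_nw_n$$

*lies in $\Omega$. Then $w_n\to w^*$. In particular, if $\{w_n\}$ converges weakly to a point of $\Omega$, then $w_n\to w^*$.*

*Proof* Put $u=f(w^*)-w^*$ and $a_n=\|w_n-w^*\|^2$. Since

$$\|w_{n+1}-w^*-\beta_nu\|\le(1-(1-\kappa)\beta_n)\|w_n-w^*\|,$$

we have

$$a_{n+1}\le a_n-(1-\kappa)\beta_na_n+2\beta_n\langle u,w_{n+1}-w^*\rangle. \tag{3.4}$$

Fix $\delta\in(0,1]$, and divide a tail of $\mathbb N$ into windows $W_j=[m_j,m_{j+1})$ with $\delta/2\le\beta(W_j)\le\delta$. We have $\langle u,z-w^*\rangle\le0$ for $z\in\Omega$. The hypothesis, (2.1) and (3.3) therefore give

$$\limsup_j\sum_{n\in W_j}\beta_n\langle u,w_{n+1}-w^*\rangle\le0 .$$

By (3.1), $a_n\ge a_{m_{j+1}}-C\delta$ on $W_j$. Summing (3.4), we obtain

$$\big(1+(1-\kappa)\delta/2\big)a_{m_{j+1}}\le a_{m_j}+C\delta^2+o(1).$$

Thus $\limsup_ja_{m_j}\le C\delta$, and (3.1) gives $\limsup_na_n\le C\delta$. The constants do not depend on $\delta$, so $a_n\to0$. □

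**Theorem 3.4** *The pair $(S,T)$ is admissible if and only if it satisfies* (E).

*If* (E) *fails, there is an instance of* (1)–(5) *in which $\{w_n\}$ does not converge weakly to any solution. In this instance $H_1=H_2=H_3=\ell^2$, $A=B=I$, $f$ is constant, $\alpha_n=0$, and $\lambda_{n,i}=1/2$ for $n\in T$. Each $U_i$ and $K_i$ is the normal cone operator of a half-space or of the whole space.*

*Proof of sufficiency* Assume (E). Let $W_j$ be late windows with $\inf_j\beta(W_j)>0$ and $\bar w_j\rightharpoonup\bar w$. By Lemma 3.3, it suffices to prove that $\bar w\in\Omega$.

(I) *We show that $\bar w\in Z$.* The function $\rho_m$ is Lipschitz. By (3.3), the profiles $\xi_n=\rho_m(w_n)$, $\eta_n=0$ have bounded values and energies. Hence $\sum_{W_j}\beta_n\rho_m(w_n)\to0$ for each $m$. Lemma 2.2(a) now gives $\varphi(\bar w)\le0$ for every continuous affine $\varphi$ that is nonpositive on $Z$. Therefore $\bar w\in Z$.

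(II) *We show that $\bar w\in\Omega$.* Put $z=P_\Omega\bar w$ and

$$\varphi(w)=2\langle w-z,\bar w-z\rangle=\|w-z\|^2-\|w-\bar w\|^2+\|\bar w-z\|^2 .$$

Then $\varphi\le0$ on $\Omega$. Fix $\varepsilon>0$, and take $m$ from Lemma 2.2(b) with $\mathcal B=\{w_n:n\in\mathbb N\}$.

For $n\in W_j$, put $\tau_n=\sum_{l\in W_j,\,l<n}\beta_l$ and

$$g_n=\|w_n-z\|^2-C\tau_n,\qquad h_n=\|w_n-\bar w\|^2-C\tau_n,$$

where $C$ is valid in (3.1) for $z$ and in (3.2) for $\bar w$. Then $g$ is nonincreasing, and $h_{n+1}\le h_n$ for $n\notin T$.

Since $g$ is uniformly bounded, the sets

$$W_{j,l}=\{n\in W_j:\ l\varepsilon\le g_n<(l+1)\varepsilon\},\qquad l\in\mathbb Z,$$

divide $W_j$ into a number of intervals that is bounded independently of $j$. On $W_{j,l}$ define

$$\xi_n=m\rho_m(w_n),\qquad\eta_n=\big(l\varepsilon-h_n+\|\bar w-z\|^2-\varepsilon\big)_+ .$$

This is a profile, and

$$\varphi(w_n)-2\varepsilon\le\eta_n\le(\varphi(w_n)-\varepsilon)_+ .$$

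The choice of $m$ gives $(\eta_n-\xi_n)_+\le m\|Gw_n\|$. Also

$$|\eta_{n+1}-\eta_n|\le C(\|w_{n+1}-w_n\|+\beta_n).$$

By (3.3), the values and energies are uniformly bounded, so the masses tend to zero uniformly in $l$. Consequently

$$\sum_{n\in W_j}\beta_n\varphi(w_n)\le2\varepsilon\beta(W_j)+o(1).$$

This yields $2\|\bar w-z\|^2=\varphi(\bar w)\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $\bar w=z\in\Omega$. □

*Proof of necessity* Suppose that (E) fails. After scaling and passing to a subsequence, there are $\delta>0$ and windows $W_j=[m_j,m_j']$ with $m_j'<m_{j+1}$, carrying profiles with values in $[0,1]$, energy at most $1$ and mass at least $\delta$.

Let $e_1,e_2,e_3,o_1,o_2,\dots$ be an orthonormal basis of $\ell^2$. Let $R$ be the linear isometry that interchanges $e_1$ and $e_2$ and fixes the other basis vectors. Put $\Pi_n=(I+R)/2$ for $n\in T$ and $\Pi_n=I$ otherwise. Each $\Pi_n$ is an orthogonal projection.

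(I) *A path in three dimensions.* Fix $j$, with the convention $\eta_{m_j'+1}=\eta_{m_j'}$. For $n\in W_j$ define $\pi_n\in\operatorname{span}(e_1,e_2,e_3)$ by its coordinates:

$$\pi_n=\begin{cases}
(\eta_n,\ \min\{\xi_n,\eta_n\},\ \xi_n),&n\notin S\cup T,\\
(\eta_n,\ 0,\ 0),&n\in S\setminus T,\\
(\eta_n,\ 2\min\{\eta_n,\eta_{n+1}\}-\eta_n,\ \xi_n),&n\in T\setminus S,\\
(\eta_n,\ -\eta_n,\ 0),&n\in S\cap T .
\end{cases}$$

Put $\pi_n'=\Pi_n\pi_n$. Then $\|\pi_n'\|\le\|\pi_n\|\le\sqrt3$, and the four cases give

$$\langle\pi_{n+1},e_1\rangle\ge\langle\pi_n',e_1\rangle\quad(n<m_j'),\qquad\pi_n'\in[0,\infty)e_1\quad(n\in S). \tag{3.5}$$

Let $\hat\pi_n=(\eta_n,\min\{\xi_n,\eta_n\},\xi_n)$ and

$$\chi_n=\mathbf 1_S(n)\,\xi_n+\mathbf 1_T(n)\big((\eta_n-\xi_n)_++|\eta_{n+1}-\eta_n|\big).$$

In each case $\|\pi_n-\hat\pi_n\|+\|\pi_n-\pi_n'\|\le C\chi_n$; in the last case use $\eta_n\le\chi_n$. Moreover $\sum\chi_n^2\le3$ and $\sum\|\hat\pi_{n+1}-\hat\pi_n\|^2\le2$. Hence there is an absolute constant $K$ with

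$$\sum_{m_j\le n<m_j'}\big(\|\pi_n-\pi_n'\|^2+\|\pi_n'-\pi_{n+1}\|^2\big)\le K. \tag{3.6}$$

Put $u=e_1+e_3$. Since $\langle u,\pi_n\rangle=\eta_n+\xi_n-\mathbf 1_S(n)\xi_n$, it follows from (2.1) and (3.6) that

$$\sum_{m_j\le n<m_j'}\beta_n\langle u,\pi_{n+1}\rangle\ge\delta-o(1). \tag{3.7}$$

(II) *Lifting the path to an orbit of projections.* Fix $\varepsilon\in(0,1/30]$ with $(6K+3)\varepsilon^2\le3/4$ and $3K\varepsilon<\delta$. We construct numbers $c_n\ge1/2$, starting from $c_{m_j}=1$, such that the vectors

$$z_n=\varepsilon\pi_n+c_no_j,\qquad z_n'=\Pi_nz_n,\qquad\nu_n=z_n'-z_{n+1}$$

satisfy

$$\langle\nu_n,z_n'-2\nu_n\rangle=0\qquad(m_j\le n<m_j'). \tag{3.8}$$

Given $c_n\ge1/2$, write $\sigma=c_n-c_{n+1}$. Equation (3.8) reads

$$\sigma(c_n-2\sigma)=t,\qquad t=-\varepsilon^2\langle\pi_n'-\pi_{n+1},\,2\pi_{n+1}-\pi_n'\rangle .$$

Here $|t|\le6\varepsilon^2\|\pi_n'-\pi_{n+1}\|\le1/32$. By the intermediate value theorem there is a solution with $|\sigma|\le1/8$. It satisfies

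$$|\sigma|\le4|t|\le\varepsilon\|\pi_n'-\pi_{n+1}\|.$$

Using (3.8), we get

$$\begin{aligned}0\le\|z_n\|^2-\|z_{n+1}\|^2&=\|z_n-z_n'\|^2+3\|\nu_n\|^2\\&\le6\varepsilon^2\big(\|\pi_n-\pi_n'\|^2+\|\pi_n'-\pi_{n+1}\|^2\big).\end{aligned}$$

Thus, by (3.6),

$$0\le\|z_{m_j}\|^2-\|z_{n+1}\|^2\le6K\varepsilon^2. \tag{3.9}$$

It follows that $c_{n+1}^2\ge1-(6K+3)\varepsilon^2\ge1/4$. Since $c_{n+1}\ge c_n-1/8>0$, the induction continues.

Let $V_n=\{v:\langle v,\nu_n\rangle\le0\}$. By (3.8), $P_{V_n}z_n'=z_n'-2\nu_n$, so

$$z_{n+1}=\tfrac12z_n'+\tfrac12P_{V_n}z_n'. \tag{3.10}$$

By (3.5), $\langle e_1,\nu_n\rangle\le0$.

(III) *The instance.* Let

$$C_1=\ell^2,\qquad C_2=\{v:\langle v,e_2\rangle\le0\},\qquad C_3=\{v:\langle v,e_3\rangle\le0\},$$

and let $C_4,C_5,\dots$ list the sets $V_n$ in order of increasing $n$. Take $U_i=N_{C_i}$, $K_i=N_{RC_i}$, $A=B=I$, $f\equiv(u,Ru)$ and $w_0=0$. Then $L=2$ and $0\in\Omega$. If $(x,x)\in\Omega$, the first three coordinates of $x$ are nonpositive. Hence $w^*=P_\Omega(u,Ru)=0$.

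Put $\alpha_n=0$, $\lambda_{n,i}=\frac12\mathbf 1_T(n)$ and $\gamma_{n,i}=(1-\beta_n)\omega_{n,i}$, with the following probability vectors $\omega_n$.

- If $m_j\le n<m_j'$ and $n\notin S$, give weight $1/2$ to each of $V_n$ and $C_1$.
- If $m_j\le n<m_j'$ and $n\in S$, give weight $1/2$ to $V_n$, and weight $2^{-i-1}$ to each $C_i$ listed before the sets from $W_j$. Add the remaining weight to $C_1$.
- At all other steps, put $\omega_{n,i}=2^{-i}$.

Conditions (1)–(5) hold. By induction, $y_n=Rx_n$ and

$$x_{n+1}=\beta_nu+(1-\beta_n)F_nx_n,\qquad F_n=\sum_i\omega_{n,i}P_{C_i}\Pi_n .$$

Each $F_n$ is nonexpansive and fixes $0$.

In the second case above, (3.5) gives $z_n'=ae_1+c_no_j$ with $a\ge0$. This point lies in $C_1,C_2,C_3$. It also lies in every $V_l$ from an earlier window, because $\nu_l\perp o_j$ and $\langle e_1,\nu_l\rangle\le0$. Therefore (3.10) gives $z_{n+1}=F_nz_n$ for all $m_j\le n<m_j'$.

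(IV) *Failure of convergence.* Suppose that $x_n\to0$. We have

$$x_{n+1}-z_{n+1}=F_nx_n-F_nz_n+\beta_n(u-F_nx_n),$$

and the $z_n$ are uniformly bounded. Hence, uniformly on $W_j$ as $j\to\infty$,

$$\begin{aligned}\|x_{n+1}-z_{n+1}\|^2&\le\|x_n-z_n\|^2+2\beta_n\langle u-F_nx_n,\,x_{n+1}-z_{n+1}\rangle\\&=\|x_n-z_n\|^2-2\varepsilon\beta_n\langle u,\pi_{n+1}\rangle+o(1)\beta_n .\end{aligned}$$

Summing and using (3.7) and (3.9), we obtain $2\varepsilon\delta\le6K\varepsilon^2+o(1)$. This contradicts $3K\varepsilon<\delta$. Thus $w_n\not\to w^*$, and Lemma 3.3 excludes weak convergence to any point of $\Omega$. □

In finite dimensions the two sets do not interact.

**Theorem 3.5** *We have $w_n\to w^*$ in every instance of* (1)–(5) *with finite-dimensional $H_1,H_2$ if and only if $\beta(W)\to0$ as $\min W\to\infty$, where $W$ ranges over the intervals that miss $S$ or miss $T$.*

*Proof* Assume the condition and fix $\delta\in(0,1]$. For large $n$, take a window ending at $n-1$ whose $\beta$-sum lies in $[\delta/2,\delta]$. Consider intervals $[s,t]$ in which $s\in S$ and $t=\min(T\cap[s,\infty))$. The number of disjoint such intervals that fit in the window tends to infinity, and their $\beta$-sums tend to zero. By (3.3), we can choose one for each $n$ so that $\sum_{l=s}^tD_l\to0$.

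Every subsequence has a further subsequence along which $w_s\to v$ for some $v$. Lemma 3.2 gives $v\in Z$, then $w_t\to v$ by (3.2), and then $Gv=0$. By (3.1), $\limsup\|w_n-v\|^2\le C\delta$ along that subsequence. As $\delta$ is arbitrary, $\operatorname{dist}(w_n,\Omega)\to0$, and Lemma 3.3 applies.

For necessity take $H_1=H_2=H_3=\mathbb R$, $\alpha_n=0$ and $\lambda_{n,i}=\frac12\mathbf 1_T(n)$. Use the weights $(1-\beta_n)2^{-i}$ unless stated otherwise.

- If the condition fails for $T$, take $A=B=1$, $U_i=0$, $K_i=N_{\{0\}}$ and $f\equiv(1,0)$.
- If it fails for $S$, take $A=B=0$, $U_1=0$, $U_i=N_{\{0\}}$ for $i\ge2$, $K_i=N_{\{0\}}$ and $f\equiv(1,0)$. Outside $S$, put all the weight $1-\beta_n$ on $i=1$.

In both cases $w^*=0$, and $x_{n+1}=x_n+\beta_n(1-x_n)$ on late intervals whose $\beta$-sums are bounded away from zero. This is incompatible with $x_n\to0$. □

## 4 Explicit schedules and the general split equality optimization problem

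Enumerate $S=\{s_0<s_1<\cdots\}$ and $T=\{t_0<t_1<\cdots\}$. Call $(t_{k-1},t_k]$ the $k$th *round*, and put

$$b_k=\beta((t_{k-1},t_k]),\qquad d_k=1+\operatorname{dist}(t_k,S).$$

We shall use the condition

$$(s_{k+1}-s_k)\,\beta([s_k,s_{k+1}))\to0. \tag{4.1}$$

**Theorem 4.1**

(i) *If* (4.1) *holds, then $(S,\mathbb N)$ is admissible.*

(ii) *If* (4.1) *holds, $S$ meets every round, and $d_kb_k\to0$, then $(S,T)$ is admissible.*

(iii) *If $b_k\not\to0$, or if $\liminf_kd_kb_k>0$, then $(S,T)$ is not admissible.*

*Proof* Consider profiles on late windows $W$ with bounded values and energies, and assume (4.1). If $s_k\le n<s_{k+1}$ and $s_k,n\in W$, then

$$\xi_n^2\le(s_{k+1}-s_k)\Big(\xi_{s_k}^2+\sum_{s_k\le l<n}(\xi_{l+1}-\xi_l)^2\Big).$$

The part of $W$ preceding its first point of $S$ has $\beta$-sum $o(1)$. Hence $\sum_W\beta_n\xi_n^2\to0$, and so $\sum_W\beta_n\xi_n\to0$.

(i) Use $\eta_n\le\xi_n+(\eta_n-\xi_n)_+$ and (2.1).

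(ii) Discard the rounds for which $(t_{k-1},t_{k+1}]\not\subset W$. At most three of them meet $W$, and $b_k\to0$. On each remaining round, $\eta_n\le\eta_{t_k}$.

A point $s\in S$ nearest to $t_k$ lies in $(t_{k-1},t_{k+1}]$. Now $\eta_{t_k}$ is at most the sum of $(\eta_{t_k}-\xi_{t_k})_+$, of $\xi_s$, and of the $d_k-1$ absolute increments of $\xi$ between $s$ and $t_k$. Therefore $\eta_{t_k}^2\le2d_kE_k$, where $E_k$ is the energy on $(t_{k-1},t_{k+1}]$. Since $\sum E_k\le2E$,

$$\sum_W\beta_n\eta_n^2\le4E\max_kd_kb_k+o(1)\to0,$$

where the maximum is over the remaining rounds. Thus (E) holds.

(iii) If $b_k\not\to0$, there are late windows that miss $T$ and have $\beta$-sums bounded away from zero. The profiles $\xi=0$, $\eta=1$ violate (E).

Otherwise, take late windows that are unions of rounds and satisfy $\beta(W)\ge1/2$. Put

$$\eta_n=1,\qquad\xi_n=\max_{t_k\in W}\big(1-|n-t_k|/d_k\big)_+ .$$

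The $k$th tent contributes at most $2/d_k$ to the squared increments and at most $2/d_k^2$ to the sum over $S$. Also $\xi=1$ on $W\cap T$. Hence $E\le4\sum1/d_k\le C\sum b_k\le C$, while the mass is at least $1/2$. □

The case $S=T=\mathbb N$ recovers [5, Theorem 3.3] for step sizes in a compact subset of $(0,2/L)$. More generally, if (4.1) holds and $T\subset S$, then admissibility is equivalent to $b_k\to0$. For $\beta_n=1/(n+2)$ this means just $t_{k+1}/t_k\to1$.

**Corollary 4.2** *Let $0<\theta\le1$ and $0\le p,q,r<1$. Suppose that $S$ meets every round and*

$$\beta_n\asymp n^{-\theta},\qquad s_{k+1}-s_k\asymp s_k^{\,p},\qquad t_{k+1}-t_k\asymp t_k^{\,q},\qquad d_k\asymp t_k^{\,r}.$$

*Then $(S,T)$ is admissible if and only if $2p<\theta$ and $q+r<\theta$. For finite-dimensional problems, the exact condition is $p<\theta$ and $q<\theta$.*

*Proof* Condition (4.1) means $2p<\theta$, and $d_kb_k\asymp t_k^{q+r-\theta}$. By Theorems 3.5 and 4.1, it remains to exclude $2p\ge\theta$ in the Hilbert space case.

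For small fixed $c>0$, the interval $W=[N,N+cN^\theta]\cap\mathbb N$ is a window with $\beta(W)\asymp1$. It contains $O(N^{\theta/2})$ points of $S$. Take $\eta=0$ and

$$\xi_n=\min\{1,\operatorname{dist}(n,S\cap W)/h\},\qquad h=\lceil c'N^{\theta/2}\rceil,$$

with $\xi=1$ if $S\cap W=\emptyset$. The energy is at most $2|S\cap W|/h=O(1)$. For small fixed $c'>0$, we have $\xi=1$ on at least half of $W$. Thus (E) fails. □

We now answer the second part of Question 1.1.

**Theorem 4.3** *Let $\beta_n=1/(n+2)$. There are infinite sets $S$ and $T_1\subset T_2\subset\mathbb N$ such that $(S,T_1)$ and $(S,\mathbb N)$ are admissible, but $(S,T_2)$ is not.*

*Moreover, there is a single problem in $\ell^2$ with $A=B=I$ and half-space constraints, and a single choice of weights, with the following property. With $\lambda_{n,i}=\frac12\mathbf 1_T(n)$, the iteration converges strongly for $T=T_1$ and for $T=\mathbb N$, but does not converge weakly to any solution for $T=T_2$.*

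*Proof* On each block $64^j\le n<64^{j+1}$, $j\ge1$, define the sets as follows.

- $S$ consists of the multiples of $4^j$.
- $T_1$ consists of the multiples of $32^j$.
- $T_2$ consists of $T_1$ and the *extra exchanges* $n\equiv4^j/2\pmod{16^j}$.

On this block, the expression in (4.1) is at most $4^{-j}$. Also $T_1\subset S$, and the rounds of $T_1$ have $b_k\le2^{-j}$. By Theorem 4.1, $(S,T_1)$ and $(S,\mathbb N)$ are admissible.

For $T_2$, take $j\ge2$ and $W=[64^j,2\cdot64^j)$. This window consists of $2^j$ intervals $[\tau,\tau+32^j)$ with $\tau\in T_1$, each containing $2^j$ extra exchanges. For $n$ in such an interval, let $l(n)$ count the extra exchanges in $[\tau,n)$, and put

$$\eta_n=2^{1-j}\min\{l(n),\,2^j-l(n)\}.$$

Then $\eta$ vanishes on $T_1$ and changes only at extra exchanges. Its squared increments sum to $4^j\cdot4^{1-j}=4$.

Let $\xi$ consist of tents of height $1$ and half-width $4^j/2$, centred at the extra exchanges. Then $\xi=0$ on $S$, $\eta\le\xi$ on $T_2$, and the squared increments of $\xi$ sum to $4$. Thus $E=8$.

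Since $\eta\ge1/2$ on at least half of $W$, the mass is at least $1/9$. Therefore (E) fails for $(S,T_2)$. Take the instance supplied by Theorem 3.4. With its weights unchanged, it satisfies (1)–(5) for $T_1$ and for $\mathbb N$ as well, so it converges for both. □

Finally, the *general split equality optimization problem* (GSEOP) of [5] asks for $x,y$ with $Ax=By$ such that $x$ minimizes every $h_i:H_1\to\mathbb R$ and $y$ minimizes every $g_i:H_2\to\mathbb R$. The functions are convex and lower semicontinuous. This is (1.1) with $U_i=\partial h_i$ and $K_i=\partial g_i$.

**Corollary 4.4** *Under* (1)–(5), *condition* (E) *is necessary and sufficient for $w_n\to w^*$ on all instances of* (GSEOP). *The same holds for split equality feasibility problems with countably many closed convex sets.*

*Proof* Sufficiency is contained in Theorem 3.4, whose counterexample is already a feasibility problem. In that example $\|x_n\|\le\sqrt2$ and $0\in C_i$. Take $\mu_i=1$, $h_i=2\operatorname{dist}(\cdot,C_i)$ and $g_i=h_i\circ R$. The resolvent of $\partial h_i$ agrees with $P_{C_i}$ at every point within distance $2$ of $C_i$, and likewise for $\partial g_i$ and $RC_i$. Hence the iterates and the solution set are unchanged. □

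## References

1. Moudafi, A: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117–121 (2013)
2. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
3. Eslamian, M, Latif, A: General split feasibility problems in Hilbert spaces. Abstr. Appl. Anal. **2013**, Article ID 805104 (2013)
4. Chen, R, Wang, J, Zhang, H: General split equality problems in Hilbert spaces. Fixed Point Theory Appl. **2014**, Article ID 35 (2014)
5. Chang, S-s, Wang, L, Tang, YK, Wang, G: Moudafi's open question and simultaneous iterative algorithm for general split equality variational inclusion problems and general split equality optimization problems. Fixed Point Theory Appl. **2014**, Article ID 215 (2014)
6. Bauschke, HH: The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space. J. Math. Anal. Appl. **202**, 150–159 (1996)
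7. Hirstoaga, SA: Iterative selection methods for common fixed point problems. J. Math. Anal. Appl. **324**, 1020–1035 (2006)
8. Censor, Y, Nisenbaum, A: String-averaging methods for best approximation to common fixed point sets of operators: the finite and infinite cases. arXiv:2103.07891 (2021)
9. Malinovsky, G, Kovalev, D, Gasanov, E, Condat, L, Richtárik, P: From local SGD to local fixed-point methods for federated learning. In: Proceedings of the 37th International Conference on Machine Learning (2020)
10. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
11. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
12. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
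13. Maz'ya, V: Sobolev Spaces, 2nd edn. Springer, Berlin (2011)
14. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
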